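\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\tp}{\mathsf{tp}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\limp}{\Rightarrow}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\F}{\mathbb{F}}

\title{Model Size under the Erasure of\\ Dependently-Typed Higher-Order Logic with Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranalter, Brown and Kaliszyk added Hilbert's choice operator to dependently-typed
higher-order logic (DHOL) and gave two erasures into HOL. We determine how much these
erasures can enlarge the base types of a finite standard model with extensional choice.
Without choice there is no increase. With one choice term and one function-typed index,
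there is a theory that has a model with base types of size $n$, while its erasure needs a
base type of size at least
\[
 \Big(\prod_{k=1}^n k^{\binom nk}\Big)^{1/n}=2^{(1+o(1))\,2^n(\log_2 n)/n}.
\]
This bound holds for every variant of the erasure that computes a choice from the partial
equivalence relation of its type and from its predicate. For theories with choice at base
types only, the two existing erasures match it up to a factor $1+o(1)$. If base types may be
represented by quotients as well as subsets, the worst case for these theories drops to
$(1+o(1))2^n$. With choice at function types there is no bound in terms of $n$.
\end{abstract}

\section{Introduction}

Dependently-typed higher-order logic (DHOL), due to Rothgang et al.~\cite{RRB23}, lets the
base types of classical higher-order logic take terms as indices. One declaration thus yields
a family of types, such as $\mathsf{fin}\;0,\mathsf{fin}\;1,\dots$, which we call its
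\emph{fibres}. Automation for DHOL rests largely on an erasure into HOL. It merges all fibres
of a family into one simple type and records each of them by a partial equivalence relation
(PER).

Ranalter, Brown and Kaliszyk~\cite{RBK24} added a strong and a weak choice operator to DHOL and
extended the erasure to both. As a route to soundness, they suggest converting a DHOL
countermodel into a HOL countermodel. Such a conversion is also needed if a finite model finder
like Nitpick~\cite{BN10} is to refute DHOL conjectures through the erasure. These tools bound
the cardinalities of the base types, the \emph{scope}, so the conversion ought to keep the
scope small. Without choice it does, because all fibres can be laid on top of each other.
With choice there is an obstacle: every fibre makes its own choices, but after the erasure one
operator has to make all of them.

\textit{Contributions:} We determine the price of this sharing for finite standard models with
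extensional choice. Let
\[
 L_n=\prod_{k=1}^n k^{\binom nk}
\]
be the number of choice functions on an $n$-element set. We give a theory of size $O(n^2)$,
with a function-typed index, that has a model of scope $n$ but whose erasure needs scope at
least $L_n^{1/n}$. For $n=9$, the largest finite type in the benchmarks of~\cite{RBK24}, this
exceeds $10^{35}$. No other translation of choice terms helps, as long as it sees only the PER
and the predicate. For theories with choice at base types only, we prove that the erasures
of~\cite{RBK24} never need more than $(1+O(\frac{\log n}{n}))L_n^{1/n}$. We also show that
weakening one axiom of the erasure lowers this worst case to $(1+o(1))2^n$.

The first upper bound amounts to finding a small choice function that contains all choice
functions on $n$ points. The closest earlier work concerns the same question for graphs.
Moon~\cite{M65} gave the counting bound and met it within a factor $O(n)$, Alstrup et
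al.~\cite{AKTZ15} within a constant, and Alon~\cite{A17} within $1+o(1)$. Alon's result also
covers tournaments, that is, choice from pairs. Alon and Sherman~\cite{AS19} treat hypergraphs
of fixed uniformity. These theorems do not cover our case, in which almost all the information
lies in sets of size about $n/2$. We know of no earlier bounds on model size for the DHOL erasure.

Section~\ref{sec:pre} recalls the erasure and fixes the semantics. Section~\ref{sec:choice}
proves the main bounds. Section~\ref{sec:further} treats base-type indices and choice at
function types, and collects the results.

\section{Preliminaries}\label{sec:pre}

We use the language of~\cite{RBK24}. A theory consists of base type declarations
$a:\Pi x_1{:}A_1.\cdots\Pi x_r{:}A_r.\,\tp$, typed constants and axioms, over the grammar
\begin{align*}
 A,B &::= o \mid a\,t_1\dots t_r \mid \Pi x{:}A.B,\\
 t,u &::= x \mid \lambda x{:}A.t \mid t\,u \mid \bot \mid t\limp u \mid t=_A u
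      \mid \forall x{:}A.t \mid \varepsilon x{:}A.t .
\end{align*}
The other connectives are abbreviations. In $t\limp u$ one may assume $t$ while type-checking
$u$. The \emph{strong} typing rule admits $\varepsilon x{:}A.t$ if $\exists x{:}A.t$ is
provable, and the \emph{weak} rule admits it if $A$ is provably nonempty. All theories are
assumed well-typed under the rule in question. A theory has \emph{base-type choice} if the type
of every $\varepsilon$-term in it is $o$ or of the form $a\,t_1\dots t_r$. We write
$[n]=\{1,\dots,n\}$.

\subsection{Erasure}

The simple type $\overline A$ results from $A$ by dropping all indices. Each base type $a$
receives a new constant $a^*:\overline{A_1}\to\dots\to\overline{A_r}\to a\to a\to o$, and the
relations $A^*$ are given by
\begin{align*}
 o^*\,u\,v &\;:=\; u=_o v, \qquad\qquad
 (a\,t_1\dots t_r)^*\,u\,v \;:=\; a^*\,\overline{t_1}\dots\overline{t_r}\,u\,v,\\
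 (\Pi x{:}A.B)^*\,u\,v &\;:=\; \forall x,y{:}\overline A.\;A^*\,x\,y\limp B^*\,(u\,x)\,(v\,y).
\end{align*}
An equation $t=_A u$ becomes $A^*\,\overline t\,\overline u$, and $\forall x{:}A.t$ becomes
$\forall x{:}\overline A.\,A^*\,x\,x\limp\overline t$. A constant $c:A$ becomes
$c:\overline A$ with the axiom $A^*\,c\,c$. The erasure commutes with the remaining
constructors other than $\varepsilon$.

The \emph{strong erasure}, used with the strong rule, sends $\varepsilon x{:}A.t$ to
$\varepsilon x{:}\overline A.\,A^*\,x\,x\land\overline t$. The \emph{weak erasure}, used with the
weak rule, sends it to
\[
 \mathsf{if}\ (\exists x{:}\overline A.\,A^*\,x\,x\land\overline t)\
 \mathsf{then}\ (\varepsilon x{:}\overline A.\,A^*\,x\,x\land\overline t)\
 \mathsf{else}\ (\varepsilon x{:}\overline A.\,A^*\,x\,x).
\]
More generally, we call an erasure \emph{PER-based} if its clause for choice is
\[
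 \overline{\varepsilon x{:}A.t}\;=\;
 E_{\overline A}\;(\lambda x\,y.\,A^*\,x\,y)\;(\lambda x.\,\overline t)
\]
for closed HOL terms $E_\sigma$. These terms may use new constants and types, subject to
arbitrary new axioms. Up to $\beta$-conversion, the strong and the weak erasure are PER-based.

Finally, each $a^*$ comes with an axiom, for which two versions are in use.
\begin{itemize}
\item In the \emph{subset form}, $a^*\,\vec x\,u\,v$ implies $u=v$. This is the version
of~\cite{RRB23,RBK24}.
\item In the \emph{quotient form}, $a^*\,\vec x$ is only required to be symmetric and
transitive. This is the version used for polymorphic DHOL~\cite{RRK26}. It makes no difference
below whether this is required for all $\vec x$ or only for those satisfying their guards.
\end{itemize}

\subsection{Models}

A \emph{choice function} on a set $X$ assigns to each nonempty $S\subseteq X$ an element of $S$.
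A \emph{HOL model} has a nonempty set $D_a$ for each base type, $D_o=\{0,1\}$, full function
spaces, and a choice function on every $D_\sigma$, extended arbitrarily to $\emptyset$. The value
of $\varepsilon x.t$ is the choice from the set defined by $t$. So choice is extensional, as
in~\cite{BB11}. The \emph{scope} of the model is the largest $|D_a|$ over the declared base
types. Henkin models give nothing new at finite scope, since every function between finite
domains is definable from parameters by equality and if-then-else.

For DHOL we use the set-theoretic interpretation, defined partially in the manner of
Streicher~\cite{S91}. A structure gives a value to each constant and a possibly empty fibre
$a(\vec v)$ to each \emph{index tuple} of $a$. These are the tuples $\vec v$ with
$v_j\in\sem{A_j}_{x_1\mapsto v_1,\dots,x_{j-1}\mapsto v_{j-1}}$ for all $j$. The structure also
has an operator $\ch$ that picks an element from each nonempty subset of the value of a type.
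We take the fibres to be pairwise disjoint, so that the choices in different fibres are
independent. Under an assignment $\rho$, expressions are interpreted as follows.
\begin{itemize}
\item We put $\sem o=\{0,1\}$ and
$\sem{\Pi x{:}A.B}=\prod_{v\in\sem A}\sem B_{x\mapsto v}$. Also
$\sem{a\,\vec t\,}=a(\sem{\vec t\,})$, provided that $\sem{\vec t\,}$ is an index tuple.
\item Abstraction, application, $\bot$, equality and $\forall$ have their usual meaning. An
application is defined only if the argument lies in the domain of the function, and $t=_A u$
only if both values lie in $\sem A$. A binder over $A$ needs its body to be defined on all of
$\sem A$.
\item An implication $t\limp u$ is true if $t$ is false, and has the value of $u$ if $t$ is true.
\item Let $W=\{v\in\sem A:\sem t_{x\mapsto v}=1\}$. If $W\neq\emptyset$, then
$\sem{\varepsilon x{:}A.t}=\ch(W)$. If $W=\emptyset$, a strong choice term is undefined, while a
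weak one denotes $\ch(\sem A)$ provided that $\sem A\ne\emptyset$.
\end{itemize}
The last default value is the one prescribed by the weak erasure. None of our lower bounds uses it.

A structure is a \emph{model} of a theory if the types in all declarations are defined, the
constants lie in their types, and the axioms are true. Its \emph{scope} is the largest size of a
fibre, where a base type without indices has one fibre. A countermodel to a conjecture is a model
of the theory extended by its negation, so we speak only of models.

\section{Choice and Model Size}\label{sec:choice}

Our main result gives asymptotically matching bounds for both forms of the erasure.

\begin{thm}\label{thm:main}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] There is a theory $T_n$ of size $O(n^2)$ that has a model of scope $n$, is well-typed
under both rules, and contains one $\varepsilon$-term, which is at a base type. For every
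PER-based erasure, every model of $\overline{T_n}$ has scope at least
\[
 L_n^{1/n}\ \text{ in the subset form,}\qquad
 \frac{\log L_n}{\log(n+1)}\ \text{ in the quotient form.}
\]
\item[(b)] If a theory with base-type choice has a model of scope at most $n$, then its strong or
weak erasure, according to its typing rule, has a model of scope at most
\[
 \Big(1+O\Big(\frac{\log n}{n}\Big)\Big)L_n^{1/n}\ \text{ in the subset form,}\qquad
 2^n-1\ \text{ in the quotient form.}
\]
The implied constant is absolute.
\end{enumerate}
\end{thm}

Since the binomial distribution is concentrated around $n/2$, we have
$\log_2L_n=2^n(\log_2n-1+o(1))$. So the bounds are doubly exponential in the subset form, and both
are $(1+o(1))2^n$ in the quotient form.

\subsection{Lower Bounds}\label{ss:lower}

We index a family by choice functions and ask each fibre to choose as its index does. For a type
$B$ and a term $i:(B\to o)\to B$, let $\Ch(i)$ abbreviate
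$\forall q{:}B\to o.\,(\exists y{:}B.\,q\,y)\limp q\,(i\,q)$. With $I=(b\to o)\to b$, the theory
$T_n$ declares
\[
 b:\tp,\qquad b_1,\dots,b_n:b,\qquad a:\Pi i{:}I.\,\tp,\qquad g:\Pi i{:}I.\;b\to a\,i,
\]
and has the axioms
\begin{gather}
 b_j\neq b_k\quad(j<k),\qquad \forall y{:}b.\;y=b_1\lor\dots\lor y=b_n,\label{ax:card}\\
 \forall i{:}I.\,\forall y,y'{:}b.\;g\,i\,y=g\,i\,y'\limp y=y',\qquad
 \forall i{:}I.\,\forall x{:}a\,i.\,\exists y{:}b.\;x=g\,i\,y,\label{ax:bij}\\
 \begin{aligned}
 &\forall i{:}I.\;\Ch(i)\limp\forall p{:}a\,i\to o.\;(\exists x{:}a\,i.\,p\,x)\limp{}\\
 &\qquad\qquad(\varepsilon x{:}a\,i.\,p\,x)=_{a\,i}
   g\,i\,\big(i\,(\lambda y{:}b.\,p\,(g\,i\,y))\big).
 \end{aligned}\label{ax:ch}
\end{gather}
The assumption $\exists x{:}a\,i.\,p\,x$ makes the choice term well-typed under either rule.
For a model of scope $n$, interpret $b$ by $[n]$ and $b_j$ by $j$, and put $a(i)=\{i\}\times[n]$
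and $g\,i\,y=(i,y)$. Whenever $i$ satisfies $\Ch$, put $\ch(\{i\}\times S)=(i,i(S))$ for nonempty
$S\subseteq[n]$.

\subsubsection{Proof of the lower bounds for both forms}

Take a model of $\overline{T_n}$ and let $N=|D_a|$. By~\eqref{ax:card}, the PER $b^*$ has exactly
$n$ classes, with representatives $b_1,\dots,b_n$. For a choice function $c$ on $[n]$, define
$i_c\in D_{\overline I}$ by
\[
 i_c(q)=b_{c(S)},\qquad\text{where } S=\{j:q(b_j)=1\},
\]
and by $i_c(q)=b_1$ if $S$ is empty. Predicates related by $(b\to o)^*$ agree on every $b_j$, so
$I^*\,i_c\,i_c$ holds. A predicate that respects $b^*$ and holds somewhere on its domain holds at
some $b_j$. Hence $i_c$ satisfies the erasure of $\Ch$.

Let $R$ be the PER $a^*\,i_c$ and let $x_j=g\,i_c\,b_j$. By the axiom generated for the constant
$g$, the map $g\,i_c$ sends $b^*$-related elements to $R$-related elements. Let $K_j$ be the
$R$-class of $x_j$. By~\eqref{ax:bij}, the classes $K_1,\dots,K_n$ are distinct and $R$ has no
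others.

For nonempty $S\subseteq[n]$, the predicate $K_S=\bigcup_{j\in S}K_j$ respects $R$ and holds at
$x_j$ exactly when $j\in S$. Instantiating the erasure of~\eqref{ax:ch} with $i_c$ and $K_S$ gives
\begin{equation}\label{eq:decode}
 E_a(R,K_S)\in K_{c(S)}.
\end{equation}
The function $E_a$ does not depend on $c$, and the tuple $(K_1,\dots,K_n)$ determines $R$.
By~\eqref{eq:decode}, this tuple therefore determines $c$. There are at most $(n+1)^N$ tuples of
$n$ disjoint subsets of $D_a$, so $L_n\leq(n+1)^N$. In the subset form every $K_j$ is a singleton,
so $L_n\leq N^n$. This proves Theorem~\ref{thm:main}(a).\qed

\subsection{Upper Bounds}

We first reduce the conversion of models to a combinatorial question. Let $c$ be a choice function
on $X$ and $C$ one on $D$. A \emph{representation} of $(X,c)$ in $(D,C)$ is a family of pairwise
disjoint nonempty sets $K_v\subseteq D$, for $v\in X$, such that
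\[
 C(K_S)\in K_{c(S)}\quad\text{for all nonempty }S\subseteq X,
 \qquad\text{where }K_S=\bigcup_{v\in S}K_v.
\]
It is an \emph{embedding} if every $K_v$ is a singleton.

\begin{lem}\label{lem:transfer}
Consider a model of a theory $T$ with base-type choice. Suppose that for each base type $a$ there
is a nonempty $(D_a,C_a)$ in which every fibre of $a$, with the choice function $\ch$, has a
representation. Then the strong or weak erasure of $T$, according to its typing rule, has in the
quotient form a model with base domains $D_a$. If all the representations are embeddings, the same
holds in the subset form.
\end{lem}

\begin{proof}
We use a logical relation $d\Vdash v$, read ``$d$ realises $v$'', between $d\in D_\sigma$ and
values $v$ of the DHOL model. At $o$ it is equality. At $a$ it means that $v$ lies in a fibre of
$a$ and $d\in K_v$. At $\sigma\to\tau$ we put $F\Vdash f$ if $f$ is a function and
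$F(d)\Vdash f(v)$ whenever $v$ is in the domain of $f$ and $d\Vdash v$. We claim:
\begin{itemize}
\item[$(*)$] If $\sem A_\rho$ is defined, each of its elements has a realiser in
$D_{\overline A}$, and no $d$ realises two of them.
\end{itemize}
This is clear for base types. Let $f\in\sem{\Pi x{:}A.B}$. If $d$ realises some $v\in\sem A$, then
$v$ is unique by induction, and we let $F(d)$ be a realiser of $f(v)$. Otherwise $F(d)$ is
arbitrary. Then $F\Vdash f$. If some $F$ realises both $f$ and $f'$, take any $v\in\sem A$ and a
realiser $d$ of it. Then $F(d)$ realises both $f(v)$ and $f'(v)$, so they are equal. This
proves~$(*)$.

In the HOL model, interpret each constant by a realiser of its value. Use the choice function $C_a$
at $a$, use $\ch$ at $o$, and choose arbitrarily at other types. Let $a^*\,\vec d\,u\,u'$ hold if
$\vec d$ realises an index tuple $\vec v$ componentwise and $u,u'$ realise the same element of
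$a(\vec v)$. Applying $(*)$ to the components in order shows that $\vec v$ is unique. So
$a^*\,\vec d$ is a PER, and it is contained in equality if the representations are embeddings.

Let $\eta$ be a HOL assignment that realises $\rho$ variable by variable. We prove the following by
simultaneous induction on types and terms.
\begin{enumerate}
\item[(i)] If $\sem A_\rho$ is defined, then $A^*\,d\,d'$ holds under $\eta$ exactly when $d$ and
$d'$ realise the same element of $\sem A_\rho$.
\item[(ii)] If $\sem t_\rho$ is defined, it is realised by the value of $\overline t$ under $\eta$.
\end{enumerate}
For $o$, claim (i) is trivial. For $a\,\vec t$ it follows from (ii) for $\vec t$. By induction,
$(\Pi x{:}A.B)^*\,F\,G$ says that for all $v\in\sem A$ and all realisers $d,d'$ of $v$, the values
$F(d)$ and $G(d')$ realise a common element of $\sem B_{x\mapsto v}$. By $(*)$ this element is
determined by $F(d)$ alone and also by $G(d')$ alone, so it depends only on $v$. The condition thus
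says that $F$ and $G$ realise a common element of the product.

Claim (ii) is immediate for variables, constants, $\bot$, abstraction and application. For equality
and $\forall$ it follows from (i), $(*)$ and the induction hypothesis. For an implication with a
false premise both values are true, and otherwise the induction hypothesis applies to the
conclusion. For choice at $o$, both sides apply $\ch$ to the same set.

Finally, consider $\varepsilon x{:}A.t$ where $\sem A$ is a fibre $X$ of $a$, and let
$W\subseteq X$ be the set of witnesses. By induction, $A^*\,x\,x$ defines $K_X$ and
$A^*\,x\,x\land\overline t$ defines $K_W$. If $W\neq\emptyset$, both erasures have the value
$C_a(K_W)$, which realises $\ch(W)$. If $W=\emptyset$ and the term is defined, then it is a weak
choice term and $X\neq\emptyset$. Its erasure has the value $C_a(K_X)$, which realises $\ch(X)$.

By (i) the axioms generated for constants hold, and by (ii) the erased axioms of $T$ hold.
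\end{proof}

Only the case of $\varepsilon$ uses the condition on $C_a$. For a theory without choice we may
therefore take $D_a=[n]$ and inject the fibres arbitrarily, so the scope does not grow. The same is
true if $\varepsilon x{:}a\,\vec t.\,u$ is translated using a new constant that receives the erased
indices $\vec t$ as well as $\lambda x.\overline u$. At realisers of $\vec v$, we interpret that
constant by the choices made in $a(\vec v)$. So Theorem~\ref{thm:main}(a) does not extend to
erasures that pass the indices.

A choice function on fewer than $n$ points extends to one on $n$ points, and representations
restrict to subsets. For Theorem~\ref{thm:main}(b) it thus suffices to represent, respectively
embed, all choice functions on $n$ points in a single $(D,C)$ of the stated size.

\subsubsection{Proof of the upper bound for the quotient form}

Let $D$ consist of the $2^n-1$ nonempty subsets of $[n]$. For nonempty $W\subseteq D$, let
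$C(W)=\{j:\{j\}\in W\}$ if this set belongs to $W$, and choose arbitrarily otherwise. Given a choice
function $c$ on $[n]$, put $K_j=\{S\in D:c(S)=j\}$. These sets are disjoint, and $\{j\}\in K_j$. For
$S\in D$, the set $K_S$ contains $S$, and it contains $\{j\}$ exactly when $j\in S$. Hence
$C(K_S)=S\in K_{c(S)}$.\qed

\subsubsection{Proof of the upper bound for the subset form}

We may assume that $n$ is large, since for bounded $n$ a disjoint union will do. Put
\[
 m=n-1,\qquad X=\{0,1,\dots,m\},\qquad Q=m(m-1),\qquad \Lambda=L_n^{1/n}.
\]
An element of $D$ will consist of a \emph{name} and a \emph{payload}. For most sets, the choice is
computed by random linear forms in the payloads, as in the retrieval structures of Dietzfelbinger
and Pagh~\cite{DP08}. The names say which forms to apply. To avoid paying for the names, we let them
encode the choices on the remaining sets. That the naming of vertices can itself carry information
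is an idea of Alstrup et al.~\cite{AKTZ15}.

\paragraph{Large sets.}
Call a subset of $X$ \emph{large} if it omits at most one of $1,\dots,m$, and \emph{small}
otherwise. The $2n$ large sets are $X$, $X\setminus\{0\}$, and the sets $X\setminus\{y\}$ and
$X\setminus\{0,y\}$ for $y\in[m]$. The \emph{pattern} of a choice function on $X$ is its restriction
to the large sets. There are $nm$ possibilities for the first two values, and $Q$ for the two values
belonging to each $y$.

The permutations of $[m]$ act on patterns. A pattern fixed by a permutation $\pi$ is determined by
the first two values and the values belonging to one $y$ in each cycle of $\pi$. By Burnside's
lemma, the number of orbits is at most
\begin{equation}\label{eq:orbits}
 \frac{nm}{m!}\sum_\pi Q^{\mathrm{cycles}(\pi)}=nm\binom{Q+m-1}{m}\leq n^2\binom{m^2}{m}.
\end{equation}
Fix a representative of each orbit. Up to isomorphism, every choice function on $X$ has one of these
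representatives as its pattern.

\paragraph{Payload dimensions.}
Small sets have at most $n-2$ elements. From now on $p$ ranges over the primes up to $n-2$, and
$\nu_p$ is the $p$-adic valuation. For each $k\in[n-2]$, fix a bijection between $[k]$ and
$\prod_p\F_p^{\nu_p(k)}$. The position of the chosen element in a nonempty small set $S$ is then
given by $\nu_p(|S|)$ \emph{digits} in $\F_p$ for each $p$. A \emph{$p$-row} is a pair $(S,j)$ with
$S$ small and nonempty and $1\leq j\leq\nu_p(|S|)$. Let $d_p$ be the number of $p$-rows, so that
\begin{equation}\label{eq:rows}
 \prod_p p^{d_p}=\frac{\Lambda^n}{nm\,Q^m}.
\end{equation}

Put $P_0=\prod_pp^{\lfloor d_p/n\rfloor}$. The $n$-th root of~\eqref{eq:rows} lies between
$\Lambda/(2Q)$ and $\Lambda/Q$, and also between $P_0$ and $n!\,P_0$. Hence
$1\leq\Lambda/(QP_0)\leq2\,n!$. Let $s$ be the integer for which $2^{-s}\Lambda/(QP_0)$ lies in
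$(n/8,n/4]$, and let $u$ be this number rounded up. Then $|s|=O(n\log n)$ and $u\leq n/2$. Define
\[
 \alpha_p=\lfloor d_p/n\rfloor+\nu_p(2^su),\qquad \beta_p=d_p-m\alpha_p+\nu_p(4),
\]
and put $P=\prod_pp^{\alpha_p}=2^suP_0$ and $P'=\prod_pp^{\beta_p}$. The product $P^mP'$ is four
times~\eqref{eq:rows}. Therefore
\begin{equation}\label{eq:payload}
 \frac\Lambda Q\leq P\leq\Big(1+\frac8n\Big)\frac\Lambda Q,\qquad P'\leq\frac{4\Lambda}{nm}.
\end{equation}

Give the point $0$ weight $\beta_p$ and every other point of $X$ weight $\alpha_p$. For
$Y\subseteq X$, let $w_p(Y)$ be its total weight and $r_p(Y)$ the number of $p$-rows $(S,j)$ with
$S\subseteq Y$. By definition, $w_p(X)-r_p(X)=\nu_p(4)$. We claim that $\alpha_p,\beta_p\geq0$ and
\begin{equation}\label{eq:gap}
 w_p(Y)-r_p(Y)\geq2n\qquad\text{whenever }Y\neq X\text{ and }r_p(Y)>0.
\end{equation}
Let $e_p=\sum_{k=1}^n\nu_p(k)\binom nk$ and $y=|Y|$, so that $p\leq y\leq n-1$. For $p\leq k\leq n$
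we have
\[
 \binom yk\leq\frac yk\binom{n-2}{k-1}=\frac yn\cdot\frac{n-k}{n-1}\binom nk
 \leq\frac yn\cdot\frac{n-p}{n-1}\binom nk .
\]
Multiplying by $\nu_p(k)$ and summing over $k$ gives
\begin{equation}\label{eq:slack}
 \frac yn\,e_p-r_p(Y)\;\geq\;\frac{y(p-1)}{n(n-1)}\,e_p\;\geq\;\frac{p(p-1)}{n(n-1)}\,e_p .
\end{equation}
The difference $e_p-d_p$ comes from the $2n$ large sets, so it lies between $0$ and $2n\log_pn$. We
distinguish two cases.
\begin{itemize}
\item If $p\leq n/2$, some multiple $k$ of $p$ lies in $(n/4,n/2]$, so
$e_p\geq\binom nk\geq2^{n/4}$. Here $\alpha_p=e_p/n+O(n\log n)$ and $\beta_p=e_p/n+O(n^2\log n)$, so
both are positive. Moreover $w_p(Y)=ye_p/n+O(n^2\log n)$, while the right side of~\eqref{eq:slack}
is exponential in $n$.
\item If $n/2<p\leq n-2$, then $\alpha_p=\lfloor d_p/n\rfloor$, so $\alpha_p,\beta_p\geq0$. Here
$\alpha_p=e_p/n+O(1)$ and $\beta_p=e_p/n+O(n)$, so $w_p(Y)=ye_p/n+O(n)$. Since
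$e_p=\binom np\geq\binom n2$, the right side of~\eqref{eq:slack} is at least $\binom p2\geq n^2/9$.
\end{itemize}
In both cases~\eqref{eq:gap} follows for large $n$.

\paragraph{Linear forms.}
Let $M=\lceil m^2n^{7/m}\rceil$, so that $M\leq n^3$. The elements of $D$ are the pairs of a name
$h\in\{0,\dots,M\}$ and a payload $(z_p)_p$, where $z_p\in\F_p^{\beta_p}$ if $h=0$ and
$z_p\in\F_p^{\alpha_p}$ otherwise. By~\eqref{eq:payload},
\[
 |D|=MP+P'\leq\Big(1+O\Big(\frac{\log n}n\Big)\Big)\Lambda ,
\]
which is the required size.

Consider a nonempty set $J$ of names with at most $m-2$ nonzero members. For each $p$ and each
$1\le j\leq\nu_p(|J|)$, pick a linear form $\ell_{J,p,j}$ whose arguments are one vector $z_p$ for
each name in $J$. All coefficients are independent and uniform in $\F_p$. Given an $m$-element set
$H\subseteq[M]$, identify $X$ with $\{0\}\cup H$ in increasing order. The forms with
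$J\subseteq\{0\}\cup H$ then give, for each $p$, a matrix with one row for each $p$-row and with
$w_p(X)$ columns. Call $H$ \emph{good} if each of these matrices has linearly independent rows.

Fix $H$ and $p$, and consider a nontrivial linear combination of the rows. Let $Y$ be the union of
the sets $S$ occurring in it with a nonzero coefficient. In the $w_p(Y)$ columns belonging to $Y$,
the entries of the combination are independent and uniform. So it vanishes with probability
$p^{-w_p(Y)}$. At most $p^{r_p(Y)}$ combinations have a given $Y$. By~\eqref{eq:gap}, the expected
number of vanishing combinations is at most
\[
 p^{-\nu_p(4)}+2^np^{-2n}\leq p^{-\nu_p(4)}+2^{-n}.
\]
For $p=2$, the rows are thus dependent with probability at most $1/2$. For $p\geq3$, one dependence
yields $p-1$ vanishing combinations, so the probability is at most $(1+2^{-n})/(p-1)\leq2/p$.
Different primes are independent. Hence $H$ is good with probability at least
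\[
 \frac12\prod_{k=3}^n\Big(1-\frac2k\Big)=\frac1{n(n-1)} .
\]
Fix the forms so that at least $n^{-2}\binom Mm$ sets are good.

\paragraph{Names.}
Following Graham and Sloane~\cite{GS80}, sort the good sets by the sum of their elements modulo $M$,
and let $\mathcal H$ be a largest class. Any $m-1$ names lie in at most one member of $\mathcal H$,
because the sum determines the missing name. Furthermore,
\[
 |\mathcal H|\geq\frac1{n^2M}\binom Mm\geq n^{-5}\Big(\frac M{m^2}\Big)^m\binom{m^2}m
 \geq n^2\binom{m^2}m .
\]
By~\eqref{eq:orbits}, we can assign distinct sets $H_\gamma\in\mathcal H$ to the representative
patterns $\gamma$.

\paragraph{The choice function.}
Let $W\subseteq D$ be nonempty with pairwise distinct names, and let $J$ be its set of names.
\begin{itemize}
\item If $J$ has at most $m-2$ nonzero members, evaluate the forms $\ell_{J,p,j}$ on the payloads in
$W$. The resulting digits encode a number $k\in[|J|]$. Let $C(W)$ be the element with the $k$-th
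smallest name.
\item If $J$ has at least $m-1$ nonzero members and $J\subseteq\{0\}\cup H_\gamma$ for some
$\gamma$, then $\gamma$ is unique. Identifying $\{0\}\cup H_\gamma$ with $X$ makes $J$ a large set.
Let $C(W)$ be the element whose name $\gamma$ chooses from it.
\end{itemize}
On all other nonempty sets, $C$ chooses arbitrarily.

Now let $c$ be a choice function on $X$ whose pattern is a representative $\gamma$. Give the points
of $X$ the names $\{0\}\cup H_\gamma$ in increasing order. Since $H_\gamma$ is good, each of its
matrices defines a surjective linear map. So we can choose the payloads such that, on every nonempty
small set $S$, the forms return the digits of the position of $c(S)$ in $S$. The resulting injection
$X\to D$ preserves choice on small sets by the first clause, and on large sets by the second. It is
therefore an embedding. This completes the proof of Theorem~\ref{thm:main}.\qed

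\section{Further Problem Classes and Results}\label{sec:further}

The theory $T_n$ has an index of function type, and hence many fibres. In the problems
of~\cite{RBK24}, the families $\mathsf{fin}$ and $\mathsf{list}$ have one index, of base type. We
first show that such indices make the increase polynomial, and determine the exponent. We then show
that Theorem~\ref{thm:main}(b) needs its restriction to base-type choice.

\subsection{Base-Type Indices}

Consider the theories with base-type choice in which every base type has at most $r$ indices, each
of type $o$ or $a\,\vec t$. Fix the strong or the weak erasure, in the subset form. Let $f_r(n)$ be
the least $N$ such that, whenever one of these theories has a model of scope at most $n$, its erasure
has a model of scope at most $N$.

\begin{thm}\label{thm:fo}
For $n\geq2$ we have $n^2/5\leq f_1(n)\leq n^2$. For fixed $r\geq2$ we have
$f_r(n)=(1+o(1))\,n^{1+r/2}$.
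\end{thm}

\begin{proof}
Let $U$ be the least number such that any $n^r$ choice functions on $[n]$ embed in a common one on
$U$ points. We first show that $f_r(n)=U$. A base type has at most $n^r$ fibres, so
Lemma~\ref{lem:transfer} gives $f_r(n)\leq U$.

Conversely, let choice functions $c_w$ on $[n]$ be given for $w\in[n]^r$. Declare a type $b$ with
constants $b_1,\dots,b_n$, a family $a$ with $r$ indices of type $b$, and constants $e_{w,k}:A_w$ for
$k\in[n]$, where $A_w=a\,b_{w_1}\dots b_{w_r}$. Take the axioms $e_{w,k}\neq e_{w,k'}$ for
$k\neq k'$, and
\[
 \Big(\varepsilon x{:}A_w.\bigvee_{k\in S}x=e_{w,k}\Big)=e_{w,c_w(S)}
 \qquad\text{for nonempty }S\subseteq[n].
\]
This theory is well-typed under both rules and has a model of scope $n$. In a model of its erasure,
each map $k\mapsto e_{w,k}$ embeds $c_w$ in the choice function on $D_a$. Hence $f_r(n)\geq U$.

\emph{One index.} A disjoint union gives $U\leq n^2$. For the lower bound, take $m=2^\ell$ with
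$n/2<m\leq n$. For $w\in\{0,1\}^\ell$, let $c_w(S)=\max S$ if $|S|=j+2$ for some $j\in[\ell]$ with
$w_j=1$, and let $c_w(S)=\min S$ otherwise. Embed these functions in one on $U$ points, with images
$V_w$. All of them choose the minimum of a pair, so any two of the embeddings induce the same order
on $V_w\cap V_{w'}$. If $w$ and $w'$ first differ at position $j$, they would choose differently from
any $j+2$ common points. Thus $|V_w\cap V_{w'}|\leq j+1$. For each $w$ there are $m2^{-j}$ such $w'$.
The Cauchy--Schwarz inequality, applied to the number of images containing each point, gives
\[
 \frac{(mn)^2}{U}\leq\sum_{w,w'}|V_w\cap V_{w'}|\leq mn+m^2\sum_{j\geq1}\frac{j+1}{2^j}=mn+3m^2 .
\]
Hence $U\geq n^2/(n/m+3)\geq n^2/5$.

\emph{Several indices.} Let $m=n^r$. For the upper bound we overlap the fibres along a design, as
Gavoille and Jacques~\cite{GJ25} do for graphs. Let $q$ be the least prime with
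$q\geq\sqrt m\geq n$. The prime number theorem gives $q=(1+o(1))\sqrt m$. The $q^2$ lines
$\{(k,\alpha k+\beta):k\in[n]\}$ in $[n]\times\F_q$ pairwise share at most one point. We can
therefore prescribe a choice function on each line independently, and $U\leq nq$.

For the lower bound, look only at pairs. The $m$ functions can behave in $2^{m\binom n2}$ ways on
pairs. Each behaviour is determined by a choice on the pairs of $[U]$ together with $m$ maps
$[n]\to[U]$. So
\[
 m\binom n2\leq\binom U2+mn\log_2U .
\]
Since $U\leq mn$, we have $\log_2U=O(\log n)$, and therefore $U\geq(1-o(1))\,n\sqrt m$.
\end{proof}

\subsection{Choice at Function Types}

Let $t_0=2$ and $t_{k+1}=2^{t_k}$.

\begin{thm}\label{thm:tower}
For each $k\geq1$ there is a theory of size $O(k)$ that has a model of scope $1$, is well-typed under
both rules, and contains one $\varepsilon$-term, which is at a function type. For every PER-based
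erasure, in either form, every model of the erased theory has scope at least $t_k$.
\end{thm}

\begin{proof}
Let $B_0=o$ and $B_{j+1}=B_j\to o$, so that $B=B_k$ has $t_k$ elements. Put $I=(B\to o)\to B$.
Declare $a:\Pi i{:}I.\,\tp$ and $e:\Pi i{:}I.\,a\,i$, and write $A$ for $a\,i\to B$. The axioms are
$\forall i{:}I.\,\forall x{:}a\,i.\;x=e\,i$ and
\begin{align*}
 &\forall i{:}I.\;\Ch(i)\limp\forall p{:}A\to o.\;(\exists f{:}A.\,p\,f)\limp{}\\
 &\qquad\qquad(\varepsilon f{:}A.\,p\,f)=_A
 \lambda x{:}a\,i.\;i\,\big(\lambda y{:}B.\,p\,(\lambda x'{:}a\,i.\,y)\big).
\end{align*}
Interpret the fibres by distinct singletons. The values of $A$ for different $i$ are then disjoint
copies of $\sem B$, so we can define $\ch$ on each as the second axiom demands. This is a model of
scope $1$.

In a model of the erasure, $B^*$ and $I^*$ are equality. Extend a choice function $c$ on $D_B$ to an
element $i_c\in D_I$. By the first axiom, $a^*\,i_c$ has exactly one class $K\subseteq D_a$. At
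$i=i_c$, the classes of $A^*$ are the sets $K_y=\{F:F(d)=y\text{ for all }d\in K\}$ for $y\in D_B$.
As in~\eqref{eq:decode}, the second axiom gives $E_{\overline A}(A^*,K_S)\in K_{c(S)}$ for all
nonempty $S\subseteq D_B$. Thus $K$ determines $c$, and
$2^{|D_a|}\geq L_{t_k}\geq2^{\binom{t_k}2}\geq2^{t_k}$.
\end{proof}

\subsection{Results}

Table~\ref{tab:results} collects the bounds. Table~\ref{tab:values} evaluates
Theorem~\ref{thm:main}(a) for the subset form and shows that the increase is already severe for
small types.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Choice & Indices & Form & Worst-case scope\\
\midrule
none & arbitrary & either & $n$\\
at base types & one, of base type & subset & between $n^2/5$ and $n^2$\\
at base types & fixed $r\geq2$, of base type & subset & $(1+o(1))\,n^{1+r/2}$\\
at base types & arbitrary & subset & $(1+o(1))\,L_n^{1/n}$\\
at base types & arbitrary & quotient & $(1+o(1))\,2^n$\\
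at all types & arbitrary & either & unbounded, even for $n=1$\\
\bottomrule
\end{tabular}
\caption{Scope needed by the strong or weak erasure of a theory with a model of scope $n$. The lower
bounds in the last three rows hold for every PER-based erasure.}
\label{tab:results}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$n$ & 4 & 5 & 6 & 7 & 8 & 9\\
\midrule
Scope at least & $12$ & $199$ & $4.7\cdot10^4$ & $1.9\cdot10^9$ & $1.7\cdot10^{18}$ &
$3.3\cdot10^{35}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for models of $\overline{T_n}$ in the subset form.}
\label{tab:values}
\end{table}

\section{Conclusion}

We have determined how well the erasures of DHOL with choice preserve the scope of finite standard
models. For base-type choice the worst case is doubly exponential, and it is asymptotically the same
for the strong and the weak variant. Changing the translation of $\varepsilon$ within the PER-based
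erasures gains at most a factor $1+o(1)$. Larger gains require a different change: representing
fibres by quotients saves one exponential, and passing the indices to the choice operator removes
the increase. Our results concern models and do not address the soundness conjecture
of~\cite{RBK24}, which is about derivability. Future work includes the leading constant for a single
base-type index and the effect of these two changes on model finders in practice.

\end{document}
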